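\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proofsketch}{\begin{proof}[Proof Sketch]}{\end{proof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\EIRD}{\mathtt{EIRD}}
\newcommand{\LRD}{\mathtt{LRD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Plan}{\textup{\texttt{Plan}}}

\begin{document}

\title{Competing with the Optimal Policy for Agents\\ with Discounted Adaptive Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

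\begin{abstract}
We study the recommendation problem of \cite{AB24}, in which an agent repeatedly picks from a menu of $k$ out of $n$ items, with preferences given by an unknown function of a $\gamma$-discounted record of past picks. Existing guarantees for unknown smooth preferences either need long memory and use a restricted benchmark, or impose further structure. We compete with the \textit{optimal policy}. For every constant $\gamma$ and every smooth model we obtain regret $\tilde O(T^{(d+1)/(d+2)})$, where $d=\min\{n-1,\ \ln n/\ln(1/\gamma)\}$ bounds the dimension of the fractal set of possible memories. If preference scores may fall below $(k-1)/(n-1)$, this exponent is optimal for every rational $\gamma$ and for almost every real $\gamma$, even when rewards are fixed and known. For $d\ge4$ the same rate holds under adversarial rewards, against the largest target set that admits sublinear regret. The optimal exponent is discontinuous in $\gamma$: for $n\ge4$ it drops at the inverse golden ratio. When the memory horizon $H=1/(1-\gamma)$ grows with $T$, we find a sharp threshold in the Lipschitz constant $\beta$ of the agent's choice probabilities. For $\beta<1$, regret is sublinear whenever $H=o(T/\ln T)$. For $\beta>1$, it passes from sublinear to linear at $H=\Theta(\ln T)$.
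\end{abstract}

\section{Introduction}

What a user consumes today affects what they will want tomorrow. A recommendation therefore has two kinds of value to a platform: the reward it earns at once, and the tastes it leaves behind. \cite{AB22,AB24} introduced a general model of this interaction, in which a recommender shows menus to a single agent whose choice probabilities are an unknown nonlinear function of their own past choices. The result is a reinforcement learning problem whose state is the agent's memory.

The usual goal in reinforcement learning is to earn as much as the optimal policy. For general preferences, the guarantees known in this model are more modest. Their benchmark is the $\EIRD$ set, which consists of the item distributions that can be induced \textit{whatever} the agent remembers. This benchmark gives no credit for cultivating a taste, and even so the algorithm of \cite{AB24} needs a memory horizon that grows with $T$. They reach a larger benchmark by assuming that each score is roughly proportional to its item's weight in memory. For general smooth preferences and a constant horizon, they show that regret against $\EIRD$ stays large for quasipolynomially many rounds, and they give no algorithm.

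We ask when the optimal policy can be learned with no assumption beyond smoothness, and how fast. For this benchmark, short memory turns out to be the favorable case. With a constant horizon the optimal policy is always learnable, at a rate set by the dimension of the self-similar set on which discounted memories lie. With a long horizon it remains learnable if the feedback from memory to choice is below a critical strength. Above that strength, a logarithmic horizon already allows a single uninformed recommendation to cost a constant fraction of all future reward.

\subsection{Setting}

In each of $T$ rounds we show a menu of $k$ items. The agent picks one, with probability proportional to a score $f_i(v_t)$, where the memory vector $v_t$ is a discounted average of earlier picks. We see the pick and its reward. The scores are unknown, and there is a single trajectory with no resets.

For fixed or stochastic rewards, we compare with the best history-dependent policy that knows the scores. For adversarial rewards we follow \cite{AB24} in comparing with the best point of a target set of item distributions. Our target is the set $\LRD$ of \textit{long-run realizable distributions}, which contains the limiting item frequencies of every policy.

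\subsection{Our Results}

In Section \ref{sec:upper}, we give algorithms for all smooth models and all $\gamma<1$. For constant $\gamma$, regret against the optimal policy is
\[
\tilde O\big(T^{(d_\gamma+1)/(d_\gamma+2)}\big),\qquad d_\gamma=\min\Big\{n-1,\ \frac{\ln n}{\ln(1/\gamma)}\Big\}.
\]
Under adversarial rewards we get the same bound against $\LRD$, with $\max\{d_\gamma,4\}$ in place of $d_\gamma$.

In Section \ref{sec:lower}, we prove a matching lower bound, which is our main technical result. It holds for every rational $\gamma$, every $\gamma\le1/2$ and almost every other $\gamma$, provided that the lower bound $\lambda$ on scores is less than $(k-1)/(n-1)$. Reaching average regret $\epsilon$ thus takes $\epsilon^{-(d_\gamma+2)+o(1)}$ rounds. The adversarial rate is settled as well when $d_\gamma\ge4$, for example when $n\ge16$ and $\gamma\ge1/2$. Some arithmetic condition on $\gamma$ is necessary: for $n\geq 4$ the exponent is strictly smaller at $\gamma=(\sqrt5-1)/2$ than at nearby rationals.

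In Section \ref{sec:long}, we let $H=1/(1-\gamma)$ grow with $T$. Let $\beta$ be the Lipschitz constant, in total variation, of the map from memory to choice probabilities. If $\beta<1$, regret is sublinear for all $H=o(T/\ln T)$. If $\beta>1$, there are constants $c,C$ such that it is sublinear for $H\le c\ln T$, and linear in the worst case for $H\ge C\ln T$.

These results are statistical. Our algorithms run in time polynomial in $T$ for fixed $n$, but not in time polynomial in $n$, so they are consistent with both hardness results of \cite{AB24}. We do not determine the exact exponent for larger $\lambda$, for the exceptional $\gamma$, for growing $H$, or for adversarial rewards with $d_\gamma<4$. We also leave open the critical case $\beta=1$ with long memory.

\subsection{Related Work}

\paragraph{Recommendations for adaptive agents}
\cite{AB22} obtain $\tilde O(T^{3/4})$ regret against $\EIRD$ for uniform memory and locally learnable models. \cite{AB24} obtain $\tilde O(T^{1-c/4})$ against $\EIRD$ for smooth models with $H=T^c$, and compete with most of the simplex for scale-bounded models. \cite{BPR24} give $\sqrt T$-type bounds for these two targets when the dynamics are known. Our rates are slower than these, as the benchmark requires.

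\paragraph{Optimal policies under history-dependent choice}
The closest work with our benchmark is by \cite{YWW26}. They study a parametric logit model with utilities linear in past displays and choices. For fixed rewards, they obtain $\tilde O(\sqrt T)$ regret up to planning error when a sensitivity parameter is below one. Their Theorem 1 bounds the bias function both below and above that value, and our Lemma \ref{lem:value} is its nonparametric analogue. Both are in the tradition of chains with complete connections \citep{DF37,Harris55}, whose coupling method we use. Policy regret for bandits with finite memory is studied by \cite{ADT12} and \cite{MLS22}.

\paragraph{Nonparametric bandits and reinforcement learning}
The exponent $(d+1)/(d+2)$ is familiar from Lipschitz bandits with covariates \citep{RZ10} and from episodic reinforcement learning \citep{SBY23}. Those lower bounds are free to supply well-spread states, whereas here the learner influences which states occur and the transition maps are prescribed. The average-reward results of \cite{OR12} and \cite{KS25} need transition kernels that are continuous in total variation, and ours are not. Our planner adapts the value truncation of \cite{FPLO18}. Our treatment of adversarial rewards uses dual prices in the manner of \cite{MJY12} and \cite{AD14}.

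\paragraph{Self-similar measures and reinforced processes}
For $n=3$ and $\gamma>1/2$, the set of memories is a ``fat'' Sierpi\'nski gasket, whose special behavior at the golden ratio was analyzed by \cite{BMS04}. We rely on the dimension theorem of \cite{Hochman15}, and on his observation that symmetry makes it applicable to the gasket. Comparing two walks in one random environment is a standard device \citep{BS02}. The lock-in behind Section \ref{sec:long} is that of nonlinear urns \citep{HLS80,Arthur89}.

\section{Preliminaries}

We write $\Delta(n)$ for the simplex and $e_i$ for its vertices. Our norm is $\norm{x}=\frac12\norm{x}_1$, so that distances are in total variation and $\Delta(n)$ has diameter $1$. The closed ball of radius $\rho$ about $x$ is $\B_\rho(x)$. We assume $2\le k<n$ and $T\ge3$. Unless stated otherwise, hidden constants depend on $n,k,\lambda,L$ but not on $\gamma$ or $T$.

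\subsection{Interaction Model}

A preference model $M$ consists of functions $f_1,\dots,f_n$ on $\Delta(n)$. The initial memory $v_1$ is arbitrary. In round $t$:
\begin{itemize}
\item the recommender shows a menu $K_t\subset[n]$ of size $k$;
\item the agent picks $i_t\sim p(K_t,v_t)$, where $p(i;K,v)=f_i(v)/\sum_{j\in K}f_j(v)$ for $i\in K$;
\item the recommender observes $i_t$ and the reward $r_t(i_t)$, where $r_t\in[0,1]^n$;
\item the memory becomes $v_{t+1}=\sum_{s\le t}\gamma^{t-s}e_{i_s}\big/\sum_{s\le t}\gamma^{t-s}$.
\end{itemize}
Here $\gamma\in(0,1)$ is known, and $H=1/(1-\gamma)$ is the memory horizon. Rewards are \textit{stochastic} if the vectors $r_t$ are i.i.d., and \textit{adversarial} if they form an arbitrary sequence fixed in advance. Regret against a set $S\subseteq\Delta(n)$ is
\[
\Reg_S(T)=\max_{x\in S}\sum_{t=1}^T\ip{r_t,x}-\E\sum_{t=1}^Tr_t(i_t).
\]

\subsection{Realizable Distributions}

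For a fixed $r\in[0,1]^n$, let $\OPT_T(r)$ be the largest expected reward of any policy over $T$ rounds. Policies may know $M$, use the whole history, and randomize. Let $g(r)=\limsup_T\OPT_T(r)/T$.

\begin{definition}[Long-Run Realizable Distributions]
\[
\LRD(M)=\{x\in\Delta(n):\ip{r,x}\le g(r)\text{ for all }r\in[0,1]^n\}.
\]
\end{definition}

Every limit point of the frequencies $\frac1T\sum_{t\le T}\E e_{i_t}$, under any sequence of policies, lies in $\LRD$. Hence $\EIRD\subseteq\LRD$ and $\max_{x\in\LRD}\ip{r,x}=g(r)$. No larger target is possible for a given $M$ and $\gamma$: against any $x\notin\LRD$, some fixed reward forces linear regret even when $M$ is known.

\subsection{Discounted Memory Agents}

Let $\varphi_i(v)=\gamma v+(1-\gamma)e_i$. For a word $w\in[n]^j$, let $\varphi_w=\varphi_{w_j}\circ\dots\circ\varphi_{w_1}$. The denominator in the memory update is at most $H$, so
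\begin{equation}\label{eq:cyl}
\text{if the last $j$ picks before round $t$ spell $w$, then } v_t\in\varphi_w(\Delta(n)).
\end{equation}
This set has diameter $\gamma^j$. The \textit{memory set} $\Lambda$ is the unique nonempty compact set with $\Lambda=\bigcup_i\varphi_i(\Lambda)$. It contains every $e_i$.

A \textit{surrogate memory} $u_t$ is set to $e_1$ at some time, and is then updated by $u_{t+1}=\varphi_{i_t}(u_t)$. It stays in $\Lambda$, and by \eqref{eq:cyl} it is within $\gamma^j$ of the true memory once it is $j$ rounds old.

Let $N(\epsilon)$ be the least size of a partition of $\Lambda$ into Borel sets of diameter at most $\epsilon$. We can cover $\Lambda$ by a grid or by the sets $\varphi_w(\Delta(n))$, so $N(\epsilon)=O(\epsilon^{-d_\gamma})$ for $\epsilon\le1$, uniformly in $\gamma$.

\subsection{Smooth Preference Models}

As in \cite{AB24}, $M$ is \textit{$(\lambda,L)$-smooth} if every $f_i$ maps into $[\lambda,1]$ and is $L$-Lipschitz in $\ell_1$, where $\lambda>0$. We do not require the scores to have a constant sum.

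\begin{definition}[Feedback Strength]
A model has feedback strength $\beta$ if $\norm{p(K,v)-p(K,v')}\le\beta\norm{v-v'}$ for all $K,v,v'$.
\end{definition}

Every smooth model has feedback strength $2L/\lambda$. We assume that $\lambda$ and some valid $\beta\le 2L/\lambda$ are known, and we set
\[
\kappa=\begin{cases}1/(1-\beta)&\text{if }\beta<1,\\ \beta\,e^{H}\lambda^{-1-H\ln(2\beta)}&\text{if }\beta\ge1.\end{cases}
\]
Thus $\kappa\ge1$, and $\kappa$ is a constant whenever $\gamma$ is.

\section{Targeting $\LRD$ for Smooth Models}\label{sec:upper}

We first bound how much the current memory can matter to a recommender who knows $M$. We then use this bound in an optimistic planner, and call the planner as a subroutine for adversarial rewards. Full proofs are in Appendix \ref{app:upper}.

\subsection{Bounding the Value of a Memory}

An \textit{ideal agent} chooses according to $M$ but updates its memory by the maps $\varphi_i$. Let $V_j^\theta(u)$ be the optimal expected reward over $j$ rounds from an ideal agent with memory $u$, when the reward vector is $\theta\in[0,1]^n$.

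\begin{lemma}\label{lem:value}
Each $V^\theta_j$ is $\kappa H$-Lipschitz. Both $V_j^\theta(u)$ and $\OPT_j(\theta)$ are within $\kappa H$ of $j\,g(\theta)$.
\end{lemma}

Individual policies need not forget their starting point. The lemma holds because a recommender can simulate an agent with a different memory, and show the real agent the menus which are optimal for the simulated one.

\subsection{An Optimistic Planner}

Fix $\epsilon\le1$ and a block length $B=\lceil H\ln T/\epsilon\rceil$. Partition $\Lambda$ into $N=N(\epsilon)$ cells of diameter at most $\epsilon$, and let $A(u)$ be the cell containing $u$. Let $\Lambda'\subset\Lambda$ consist of a finite $(\epsilon/H)$-net inside each cell.

For a cell $A$ and a menu $K$, consider the rounds of \textit{earlier} calls to $\Plan$ in which $u_t\in A$ and $K_t=K$. Let $\#(A,K)$ be their number and $\hat p(A,K)$ the empirical distribution of their picks. Put
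\[
\omega(A,K)=\min\Big\{1,\ 2\beta\epsilon+\sqrt{\iota/\#(A,K)}\Big\},\qquad \iota=\ln\Big(2^k\tbinom nkNT\Big).
\]
If $\#(A,K)=0$, then $\omega=1$ and $\hat p$ is uniform on $K$.

\begin{algorithm}[h]
\caption{$\Plan(\theta)$.}
\begin{algorithmic}
\STATE Let $h_0=0$.
\FOR{$j=1$ to $B$}
\STATE Let $Q_j(u,K)=\sum_{i\in K}\hat p_i(A(u),K)\,\big[\theta_i+h_{j-1}(\varphi_i(u))\big]+2\kappa\,\omega(A(u),K)$
\STATE Let $h_j(u)=\min_{u'\in\Lambda'}\big\{\max_KQ_j(u',K)+\kappa H\norm{u-u'}\big\}$
\ENDFOR
\FOR{$j=B$ down to $1$}
\STATE Show a menu maximizing $Q_j(u_t,\cdot)$, where $u_t$ is the surrogate memory
\ENDFOR
\end{algorithmic}
\end{algorithm}

The minimum in $h_j$ keeps the optimistic values as regular as the true ones. This stops estimation errors from compounding over a block.

\begin{lemma}\label{lem:plan}
Suppose that $N(\epsilon)=O(\epsilon^{-d})$ and $\epsilon^{d+2}\ge H\ln T/T$. Let $\Plan$ be run on disjoint blocks within $T$ rounds, with starting times and vectors $\theta\in[0,1]^n$ chosen adaptively, and always with a surrogate at least $B$ rounds old. Summing over the rounds of these blocks,
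\[
\E\sum_t\big(g(\theta_t)-\theta_t(i_t)\big)=O(\kappa\epsilon T).
\]
\end{lemma}

Calling $\Plan$ with upper confidence bounds on the rewards gives our first theorem. In both theorems of this section, $d$ is any exponent with $N(\epsilon)=O(\epsilon^{-d})$, such as $d_\gamma$.

\begin{theorem}\label{thm:stoch}
For smooth preference models and stochastic rewards with unknown mean $r$, there is an algorithm with
\[
\OPT_T(r)-\E\sum_{t=1}^Tr_t(i_t)=O\Big(\kappa T\Big(\frac{H\ln T}{T}\Big)^{1/(d+2)}\Big).
\]
\end{theorem}

\subsection{A No-Regret Algorithm for Adversarial Rewards}

Two difficulties arise with adversarial rewards. The set $\LRD$ is unknown. Also, a policy realizes its item frequencies only on average over time, so it may supply each item exactly when that item pays nothing. Algorithm \ref{alg:adv} meets the first difficulty by proposing arbitrary points of the simplex and charging prices for infeasible ones. It meets the second with a random delay.

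\begin{theorem}\label{thm:adv}
Let $d'=\max\{d,4\}$. For smooth preference models and adversarial rewards, Algorithm \ref{alg:adv} obtains
\[
\Reg_{\LRD(M)}(T)=O\Big(\kappa T\Big(\frac{H\ln T}{T}\Big)^{1/(d'+2)}\Big).
\]
\end{theorem}

\begin{algorithm}[h]
\caption{(Targeting $\LRD$). Here $\Pi$ is Euclidean projection and $K_0$ is a fixed menu.}\label{alg:adv}
\begin{algorithmic}
\STATE Let $\epsilon=(H\ln T/T)^{1/(d'+2)}$, $J=\lceil1/\epsilon\rceil$, $G=J^2B$, $W=(J+2)G$, and $x=e_1$.
\FOR{each of $\lfloor T/W\rfloor$ epochs}
\STATE Draw $U$ uniformly from $[G]$, and show $K_0$ for $G+U$ rounds
\STATE \texttt{--- tracking stage ---}
\STATE Reset the surrogate memory to $e_1$, and set $\theta=0$
\FOR{each of $J$ windows}
\FOR{$b=1$ to $J^2$}
\STATE If $b\le n$, show a fixed menu containing item $b$ for $B$ rounds (a \textit{probe}); otherwise run $\Plan(\theta)$
\STATE Set $\theta\leftarrow\Pi_{[0,1]^n}[\theta+(x-y)/J]$, where $y$ is the item frequency in these $B$ rounds
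\ENDFOR
\ENDFOR
\STATE \texttt{--- update ---}
\STATE Show $K_0$ for $G-U$ rounds
\STATE Let $\hat r(i)$ be the average, over the $J$ probes of $i$, of the reward at the first pick of $i$ ($0$ if none)
\STATE Set $x\leftarrow\Pi_{\Delta(n)}[x+\epsilon(\hat r-\bar\theta)]$, where $\bar\theta$ is the average of $\theta$ over the tracking stage
\ENDFOR
\STATE Show $K_0$ in any remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{proofsketch}
The menus of a tracking stage ignore both $U$ and the current rewards, and the wait erases the agent's memory of $U$. The stage is therefore nearly independent of its starting time, so in expectation it faces a moving average of the rewards. This average changes slowly enough for the prices $\theta$ to have low dynamic regret against it. What remains is the regret of $x$ for the rewards net of prices, and the regret of $\Plan$ for the prices.
\end{proofsketch}

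\section{The Optimal Rate for Agents with Short Memory Horizons}\label{sec:lower}

We now fix $\gamma$. Let $\mathcal R_T(\gamma)$ be the minimax value of $\OPT_T(r)-\E\sum_tr_t(i_t)$ over $(\lambda,L)$-smooth models and stochastic rewards.

\subsection{A Matching Lower Bound}

\begin{definition}[Separated Discount Factors]
We call $\gamma$ separated if there is $\zeta>0$ such that, for all $j\geq 1$, every nonzero polynomial $P$ of degree less than $j$ with coefficients in $\{-1,0,1\}$ has $|P(\gamma)|\ge\zeta^j$.
\end{definition}

\begin{lemma}\label{lem:sep}
Every rational $\gamma\in(0,1)$, every $\gamma\in(0,1/2]$, and almost every $\gamma\in(0,1)$ is separated.
\end{lemma}

In particular, this covers every integer memory horizon $H\geq 2$.

\begin{theorem}\label{thm:lower}
Let $\gamma$ be separated, $\lambda<\frac{k-1}{n-1}$, and $L>0$. Then
\[
\mathcal R_T(\gamma)=T^{\frac{d_\gamma+1}{d_\gamma+2}+o(1)}.
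\]
The lower bound holds for the fixed and known reward $r=e_1$. If $d_\gamma\ge4$, the minimax regret against $\LRD$ for adversarial rewards has the same exponent.
\end{theorem}

\begin{proofsketch}
We perturb the scores of items $2,\dots,n$ by independent random bumps of height and width about $\epsilon$. The best menu pairs item $1$ with the $k-1$ lowest-scored items, and identifying it at one location takes about $\epsilon^{-2}$ visits. If the memory is spread over $\epsilon^{-d_\gamma}$ locations, we therefore lose about $\epsilon$ per round for $\epsilon^{-d_\gamma-2}$ rounds.

The difficulty is that the recommender may be able to keep the memory inside a small region which it has already learned. For instance, a fixed menu confines the memory to a set of dimension at most $\ln k/\ln(1/\gamma)$. We show that, with high probability over the bumps, \textit{no} strategy which uses near-optimal menus can confine it to dimension below $d_\gamma$. For one starting point, this follows by bounding the chance that two independent runs end close together. A concentration inequality over the bumps then handles all starting points at once. The complete proof is in Appendix \ref{app:lower}.
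\end{proofsketch}

\subsection{Discontinuity in the Discount Factor}

When different histories produce exactly the same memory, there is less to learn.

\begin{corollary}
Let $n\ge4$, with $\lambda$ and $L$ as in Theorem \ref{thm:lower}. The exponent $\limsup_T\ln\mathcal R_T(\gamma)/\ln T$ is discontinuous at $\gamma_*=(\sqrt5-1)/2$.
\end{corollary}

\begin{proof}
Since $\gamma_*^2+\gamma_*=1$, we have $\varphi_{iij}=\varphi_{jji}$ for all $i\ne j$. Words of length three thus give at most $n^3-\binom n2$ distinct maps, and Theorem \ref{thm:stoch} applies with
\[
d=\frac{\ln\big(n^3-\binom n2\big)}{3\ln(1/\gamma_*)}<\frac{\ln n}{\ln(1/\gamma_*)}=d_{\gamma_*}.
\]
The last equality uses $n\ge4$. Along rationals $\gamma\to\gamma_*$, Theorem \ref{thm:lower} shows that the exponent tends to the larger value $(d_{\gamma_*}+1)/(d_{\gamma_*}+2)$.
\end{proof}

\section{A Threshold for Agents with Long Memory Horizons}\label{sec:long}

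The factor $\kappa$ does not depend on $H$ when $\beta<1$, and it is exponential in $H$ when $\beta>1$. This change reflects a real transition in the problem.

\begin{theorem}\label{thm:long}
Fix $n,k,\beta$, $\lambda<1$, and a sufficiently large $L$. Consider $(\lambda,L)$-smooth models with feedback strength $\beta$.
\begin{enumerate}
\item If $\beta<1$, the regret in Theorems \ref{thm:stoch} and \ref{thm:adv} is $o(T)$ whenever $H=o(T/\ln T)$.
\item If $\beta>1$, there is $c>0$ such that this regret is $T^{1-\Omega(1)}$ whenever $H\le c\ln T$.
\item If $\beta>1$, there are $c',C>0$ such that whenever $H\ge C\ln T$, every algorithm earns at most $\OPT_T(e_1)-c'T$ on some model, for the fixed and known reward $e_1$.
\end{enumerate}
\end{theorem}

The first two parts follow from Theorems \ref{thm:stoch} and \ref{thm:adv} with $d=n-1$, since $\kappa=O(1)$ and $\kappa=e^{O(H)}$ respectively. For the third, we let the agent's taste for item $1$ have two stable levels. The first pick changes the probability of reaching the upper level by a constant, and the first menu must be chosen without information. The proof is in Appendix \ref{app:long}.

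\begin{thebibliography}{99}\small
\bibitem[Agarwal and Brown(2022)]{AB22} A. Agarwal and W. Brown. Diversified recommendations for agents with adaptive preferences. \textit{NeurIPS}, 2022.
\bibitem[Agarwal and Brown(2024)]{AB24} A. Agarwal and W. Brown. Online recommendations for agents with discounted adaptive preferences. \textit{ALT}, 2024. arXiv:2302.06014.
\bibitem[Agrawal and Devanur(2014)]{AD14} S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. \textit{EC}, 2014.
\bibitem[Arora et al.(2012)]{ADT12} R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. \textit{ICML}, 2012.
\bibitem[Arthur(1989)]{Arthur89} W. B. Arthur. Competing technologies, increasing returns, and lock-in by historical events. \textit{Economic Journal}, 1989.
\bibitem[Bolthausen and Sznitman(2002)]{BS02} E. Bolthausen and A.-S. Sznitman. On the static and dynamic points of view for certain random walks in random environment. \textit{Methods Appl. Anal.}, 2002.
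\bibitem[Boucheron et al.(2013)]{BLM13} S. Boucheron, G. Lugosi, and P. Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Broomhead et al.(2004)]{BMS04} D. Broomhead, J. Montaldi, and N. Sidorov. Golden gaskets: variations on the Sierpi\'nski sieve. \textit{Nonlinearity}, 2004.
\bibitem[Brown et al.(2024)]{BPR24} W. Brown, C. Papadimitriou, and T. Roughgarden. Online Stackelberg optimization via nonlinear control. \textit{COLT}, 2024. arXiv:2406.18805.
\bibitem[Doeblin and Fortet(1937)]{DF37} W. Doeblin and R. Fortet. Sur des cha\^ines \`a liaisons compl\`etes. \textit{Bull. Soc. Math. France}, 1937.
\bibitem[Feng and Hu(2009)]{FH09} D.-J. Feng and H. Hu. Dimension theory of iterated function systems. \textit{Comm. Pure Appl. Math.}, 2009.
\bibitem[Fruit et al.(2018)]{FPLO18} R. Fruit, M. Pirotta, A. Lazaric, and R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. \textit{ICML}, 2018.
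\bibitem[Harris(1955)]{Harris55} T. E. Harris. On chains of infinite order. \textit{Pacific J. Math.}, 1955.
\bibitem[Hill et al.(1980)]{HLS80} B. Hill, D. Lane, and W. Sudderth. A strong law for some generalized urn processes. \textit{Ann. Probab.}, 1980.
\bibitem[Hochman(2015)]{Hochman15} M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$. arXiv:1503.09043, 2015.
\bibitem[Kar and Singh(2025)]{KS25} A. Kar and R. Singh. Provably adaptive average reward reinforcement learning for metric spaces. \textit{UAI}, 2025. arXiv:2410.19919.
\bibitem[Mahdavi et al.(2012)]{MJY12} M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. \textit{JMLR}, 2012.
\bibitem[Malik et al.(2022)]{MLS22} D. Malik, Y. Li, and A. Singh. Complete policy regret bounds for tallying bandits. \textit{COLT}, 2022.
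\bibitem[Ortner and Ryabko(2012)]{OR12} R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. \textit{NeurIPS}, 2012.
\bibitem[Peres and Solomyak(2000)]{PS00} Y. Peres and B. Solomyak. Existence of $L^q$ dimensions and entropy dimension for self-conformal measures. \textit{Indiana Univ. Math. J.}, 2000.
\bibitem[Rigollet and Zeevi(2010)]{RZ10} P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. \textit{COLT}, 2010.
\bibitem[Shmerkin and Solomyak(2016)]{SS16} P. Shmerkin and B. Solomyak. Absolute continuity of self-similar measures, their projections and convolutions. \textit{Trans. Amer. Math. Soc.}, 2016.
\bibitem[Sinclair et al.(2023)]{SBY23} S. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization in online reinforcement learning. \textit{Operations Research}, 2023.
\bibitem[Ye et al.(2026)]{YWW26} S. Ye, Y. Wang, and J. Wang. Online assortment optimization with exposure and choice effects. arXiv:2612.33434, 2026.
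\bibitem[Zinkevich(2003)]{Z03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \textit{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Omitted Proofs for Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:value}}

Take two agents, each either ideal or the real agent after an arbitrary history. Show them the same menus, chosen by any strategy, and couple their picks maximally in each round. Let $D_t$ indicate that the picks differ in the $t$th coupled round. Let $\delta_1$ be the distance between the initial memories if both agents are ideal, and let $\delta_1=1$ otherwise.

\begin{lemma}\label{lem:couple}
We have $\E\sum_{t\ge1}D_t\le\kappa H\delta_1$, and $\E\sum_{t>s}D_t\le2\kappa He^{-s/(2\kappa H)}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Define $\delta_{t+1}=\gamma\delta_t+(1-\gamma)D_t\in[0,1]$. By \eqref{eq:cyl}, the two memories in round $t$ are within $\delta_t$ of each other. Each item on a menu is picked with probability at least $\lambda/k$, so
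\[
\Pr[D_t=1\mid\text{past}]\le\min\{\beta\delta_t,\ 1-\lambda\}.
\]
If $\beta<1$, then $\E\delta_{t+1}\le(1-\frac{1-\beta}H)\E\delta_t$. Summing over $t$ gives the first claim.

If $\beta\ge1$, then from any time on, the conditional probability of never disagreeing again is at least
\[
\prod_{j\ge0}\max\{\lambda,1-\beta\gamma^j\}\ge\lambda^{1+H\ln(2\beta)}e^{-H}=\beta/\kappa.
\]
Indeed, at most $1+H\ln(2\beta)$ indices have $\beta\gamma^j>\frac12$. The remaining values of $\beta\gamma^j$ sum to at most $H/2$, and $1-x\ge e^{-2x}$ on $[0,\frac12]$. A first disagreement occurs with probability at most $\sum_j\beta\gamma^j\delta_1=\beta H\delta_1$. Given that it does, the expected number of disagreements is at most $\kappa/\beta$. This proves the first claim.

For the second, let $R_s=\E\sum_{t\ge s}\delta_t$. The recursion gives $\sum_{t\ge s}\delta_t=H\delta_s+\sum_{t\ge s}D_t$. Applying the argument above from time $s$ yields
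\[
R_s\le2\kappa H\,\E\delta_s=2\kappa H(R_s-R_{s+1}).
\]
Therefore $\E\sum_{t>s}D_t\le R_{s+1}\le2\kappa H(1-\frac1{2\kappa H})^s$.
\end{proof}

A recommender who knows $M$ and faces the second agent can sample the first agent's picks from the coupling. It can then show the menus that an optimal policy would show to the first agent. By Lemma \ref{lem:couple} and symmetry, the optimal $j$-round values of the two agents differ by at most $\kappa H\delta_1$. This gives the Lipschitz bound.

Now let $V$ be either $V_j^\theta(u)$ or $\OPT_j(\theta)$. After any history, the best expected reward from the real agent over the next $j$ rounds is within $\kappa H$ of $V$. Cutting a long horizon into pieces of length $j$ gives $|j\,g(\theta)-V|\le\kappa H$. \qed

\subsection{Proof of Lemma \ref{lem:plan}}

\paragraph{Confidence bounds.}
Fix a cell $A$, a menu $K$, a set $E\subseteq K$ and $j\le T$. By the Azuma--Hoeffding inequality, the sum of $\mathbf 1(i_t\in E)-p(E;K,v_t)$ over the first $j$ visits to $(A,K)$ exceeds $\sqrt{j\iota}$ with probability at most $e^{-2\iota}$. At each visit $\norm{v_t-u_t}\le\gamma^B\le\epsilon$, so $v_t$ is within $2\epsilon$ of every point of $A$. By a union bound, with probability at least $1-1/T$ every call starts with
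\begin{equation}\label{eq:conf}
\norm{\hat p(A(u),K)-p(K,u)}\le\omega(A(u),K)\qquad\text{for all }u\in\Lambda\text{ and all }K.
\end{equation}
Failure contributes at most $1$ to the expectation. Consider a call which starts with \eqref{eq:conf} in force.

\paragraph{Optimism.}
Each $h_j$ is $\kappa H$-Lipschitz, and $\norm{\varphi_i(u)-\varphi_{i'}(u)}\le1/H$. Hence the numbers $\theta_i+h_{j-1}(\varphi_i(u))$, for $i\in[n]$, lie in an interval of length $1+\kappa\le2\kappa$. By \eqref{eq:conf},
\[
Q_j(u,K)\ge\sum_ip(i;K,u)\big[\theta_i+h_{j-1}(\varphi_i(u))\big].
\]
If $h_{j-1}\ge V^\theta_{j-1}$ on $\Lambda$, the Bellman recursion gives $\max_KQ_j(\cdot,K)\ge V_j^\theta$. Since $V_j^\theta$ is $\kappa H$-Lipschitz, it follows that $h_j\ge V_j^\theta$. By induction and Lemma \ref{lem:value}, $h_B\ge Bg(\theta)-\kappa H$.

\paragraph{Execution.}
Within a cell, $Q_j(\cdot,K)$ is $\kappa H$-Lipschitz. Using a net point in the cell of $u_t$, we get $h_j(u_t)\le Q_j(u_t,K_t)+2\kappa\epsilon$. Write $\omega_t=\omega(A(u_t),K_t)$. Then $\hat p(A(u_t),K_t)$ is within $\omega_t+\min\{1,\beta\epsilon\}\le2\omega_t$ of $p(K_t,v_t)$, and so
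\[
h_j(u_t)\le\E\big[\theta(i_t)+h_{j-1}(u_{t+1})\mid\text{past}\big]+6\kappa\omega_t+2\kappa\epsilon.
\]
Telescoping over each block bounds the expectation in the lemma by
\[
1+\kappa HT/B+2\kappa\epsilon T+6\kappa\,\E\sum_t\omega_t.
\]
At the $j$th visit to $(A,K)$, the count in use is at least $j-B$. By Cauchy--Schwarz,
\[
\sum_t\omega_t\le2\beta\epsilon T+\tbinom nkNB+2\sqrt{\iota\tbinom nkNT}.
\]
Each term is $O(\epsilon T)$, because $N=O(\epsilon^{-d})$, $\iota=O(\ln T)$ and $H\ln T\le\epsilon^{d+2}T$. Finally, $H/B\le\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:stoch}}

Let $\epsilon=(H\ln T/T)^{1/(d+2)}$. The claim is trivial if $\epsilon>1$. Otherwise start the surrogate, show any menu for $B$ rounds, and then call $\Plan$ for as many full blocks as fit. For each call, take
\[
\theta_i=\min\Big\{1,\ \bar r_i+\sqrt{\ln(2nT)/m_i}\Big\},
\]
where $\bar r_i$ is the mean of the $m_i$ rewards of item $i$ seen so far, and $\theta_i=1$ if $m_i=0$.

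By Hoeffding's inequality, with probability at least $1-1/T$ we always have $0\le\theta_i-r_i\le2\sqrt{\ln(2nT)/m_i}$. Then $g(\theta_t)\ge g(r)$, and the counting argument above gives $\sum_t(\theta_t(i_t)-r(i_t))=O(B+\sqrt{T\ln T})$. At most $2B$ rounds lie outside the blocks. By Lemmas \ref{lem:value} and \ref{lem:plan}, the regret is
\[
O\big(\kappa H+\kappa\epsilon T+B+\sqrt{T\ln T}\big)=O(\kappa\epsilon T).
\]
\qed

\subsection{Analysis for Algorithm \ref{alg:adv}: Proof of Theorem \ref{thm:adv}}

We may assume that $\kappa\epsilon\le1/n$, since otherwise the bound is trivial. Note that $G=O(\epsilon W)$, and that $W=O(H\ln T/\epsilon^4)=O(\epsilon^2T)$ because $d'\ge4$.

We use Theorem 2 of \cite{Z03}. Suppose that projected gradient ascent runs for $R$ steps of size $\eta$ on a convex set of diameter $O(1)$, with gradients $g_b$ of norm $O(1)$. Then its iterates $\theta_b$ satisfy, for any points $z_b$ of the set,
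\begin{equation}\label{eq:ogd}
\sum_{b}\ip{g_b,z_b-\theta_b}=O\Big(\frac{1+\sum_b\norm{z_{b+1}-z_b}}{\eta}+\eta R\Big).
\end{equation}
Fix $x^*\in\LRD$ and an epoch, and condition on the history before that epoch. Number its reward vectors $r_1,\dots,r_W$. Index the rounds of its tracking stage by $a\in[JG]$, so that $a$ is round $G+U+a$ of the epoch. Let $\mathbf i=(i_a)_a$ be the picks and $\theta_a$ the prices in force.

\paragraph{The delay is nearly independent of the picks.}
Take two values of $U$. For each, run an agent through the first $U$ rounds of the wait. Couple the two agents from then on, using the menus which the algorithm shows to the first. Given the earlier history, the menus of the tracking stage depend only on the picks made within it. So if the agents agree from coupled round $G+1$ onward, these are also the menus which the algorithm would show to the second. By Lemma \ref{lem:couple}, the two laws of $\mathbf i$ are at distance at most
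\[
2\kappa He^{-G/(2\kappa H)}\le2T\cdot T^{-3}\le\epsilon.
\]
Here we used $\kappa H\le H/\epsilon\le T$ and $G/(2\kappa H)\ge\ln T/(2\kappa\epsilon^3)\ge3\ln T$. Thus the law of $(U,\mathbf i)$ is within $\epsilon$ of the product of its marginals.

For $0\le a\le JG$, put $\tilde r_a=\frac1G\sum_{s=1}^Gr_{G+s+a}$. Then $\norm{\tilde r_{a+1}-\tilde r_a}_\infty\le1/G$, and $\sum_{a\geq 1}\tilde r_a=\sum_{t\le W}r_t+O(G)$. By near independence, the expected reward of the stage is $\E\sum_a\tilde r_a(i_a)+O(G)$. Up to $O(G)$, the regret of the epoch against $x^*$ is therefore at most the expectation of
\begin{equation}\label{eq:three}
\sum_a\ip{\tilde r_a-\theta_a,\,x-e_{i_a}}+\sum_a\ip{\tilde r_a-\theta_a,\,x^*-x}+\sum_a\ip{\theta_a,\,x^*-e_{i_a}}.
\end{equation}

\paragraph{The first sum.}
Apply \eqref{eq:ogd} to the $J^3$ price updates, taking $z_b$ to be the value of $\tilde r_a$ at the start of block $b$. These points have path length $O(J)$, so the bound is $O(J^2)$. Multiplying by $B$ gives $O(G)$. Within a block, $\tilde r_a$ moves by $O(B/G)$, which adds $O(JB)$ in total. The first sum is thus at most $O(G)$.

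\paragraph{The second sum.}
Number the windows $j=0,\dots,J-1$. The probe of item $i$ in window $j$ produces no pick of $i$ with probability at most $(1-\lambda/k)^B=O(\epsilon)$. Otherwise, the first such pick occurs at an index $a$ which is determined by $\mathbf i$ and satisfies $|a-jG|\le nB$. By near independence,
\[
\E\,\hat r(i)=\frac1J\sum_{j=0}^{J-1}\tilde r_{jG}(i)+O(\epsilon)=\frac1{JG}\sum_{t=G+1}^{(J+1)G}r_t(i)+O(\epsilon).
\]
So the second sum has expectation $JG\,\E\ip{\hat r-\bar\theta,x^*-x}+O(G)$. By \eqref{eq:ogd} with the constant comparator $x^*$, its total over all epochs is at most $O(W/\epsilon+\epsilon T)=O(\epsilon T)$.

\paragraph{Regret bound.}
In the third sum of \eqref{eq:three}, the probes contribute at most $nJB=O(G)$. In all other rounds we use $\ip{\theta_a,x^*}\le g(\theta_a)$, and Lemma \ref{lem:plan} bounds their total over all epochs by $O(\kappa\epsilon T)$. The $O(G)$ errors sum to $O(\epsilon T)$, and fewer than $W$ rounds follow the last epoch. The regret is $O(\kappa\epsilon T)$. \qed

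\section{Omitted Proofs for Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:sep}}

Let $P\ne0$ have degree less than $j$ and coefficients in $\{-1,0,1\}$. Its leading coefficient is $\pm1$, so its rational roots are integers. For rational $\gamma=a/b$ this gives $|P(\gamma)|\ge b^{-j}$. For $\gamma\le1/2$, the lowest-order term exceeds the sum of the absolute values of the others by at least $\gamma^{j-1}$.

Now fix $\rho<1$. After removing a power of $z$, we have $|P(0)|=1$ and $|P(z)|\le1/(1-|z|)$ in the unit disc. By Jensen's formula, the number of zeros in $|z|\le\rho$ is then at most a constant $C_\rho$. All the polynomials of degree less than $j$ together have at most $j3^j$ zeros. By the Borel--Cantelli lemma, almost every $\gamma<\rho$ is at distance at least $4^{-j}$ from all of them for all large $j$. Factoring $P$ gives $|P(\gamma)|\ge\gamma^j(\rho-\gamma)^j4^{-C_\rho j}$. Such a $\gamma$ is not a root of any $P$, so the finitely many small $j$ are covered by decreasing $\zeta$. Finally, let $\rho\to1$. \qed

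\medskip
The upper bounds in Theorem \ref{thm:lower} are Theorems \ref{thm:stoch} and \ref{thm:adv}. The rest of this appendix proves the lower bound. We fix a separated $\gamma$, write $d=d_\gamma$, and fix $0<\eta<\min\{1,d\}/4$. Hidden constants may now depend on $\gamma$ and $\eta$.

\subsection{Memory Under Uniform Picks}

Let $\nu$ be the law of $(1-\gamma)\sum_{j\ge0}\gamma^je_{I_j}$, where the $I_j$ are independent and uniform on $[n]$. It is supported on $\Lambda$, and $\nu=n^{-j}\sum_{w\in[n]^j}\varphi_w\nu$ for every $j$.

We use the following result of \citet[Corollary 1.6 and the remark after Theorem 1.5]{Hochman15}. Let $\psi_1,\dots,\psi_n$ be similarities of $\mathbb R^{n-1}$ with ratio $\gamma$ which preserve no common proper affine subspace, and whose linear parts preserve no common nontrivial linear subspace. Suppose that the translation parts of distinct $j$-fold compositions are at least $e^{-O(j)}$ apart. Then the probability measure $\mu=\frac1n\sum_i\psi_i\mu$ has dimension $\min\{n-1,\ln n/\ln(1/\gamma)\}$. Self-similar measures are exact dimensional \citep{FH09}, so $\ln\mu(\B_\rho(y))/\ln\rho$ tends to this value as $\rho\to0$, for $\mu$-almost every $y$.

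To apply this, work in the hyperplane containing $\Delta(n)$, with origin at the uniform vector. Let $\pi_i$ exchange coordinates $1$ and $i$, and let $\psi_i=\varphi_i\circ\pi_i$. Both $\nu$ and $\Lambda$ are invariant under permutations. Hence $\mu=\nu$, and the attractor is $\Lambda$, which affinely spans the hyperplane. The $\pi_i$ generate the symmetric group, which acts irreducibly there. Since $\pi\circ\varphi_i=\varphi_{\pi(i)}\circ\pi$ for any permutation $\pi$,
\[
\psi_{a_1}\circ\dots\circ\psi_{a_j}=\varphi_{b_1}\circ\dots\circ\varphi_{b_j}\circ\pi_{a_1}\cdots\pi_{a_j},\qquad b_s=\pi_{a_1}\cdots\pi_{a_{s-1}}(a_s),
\]
and the map $a\mapsto b$ is a bijection. Finally, separation of $\gamma$ gives
\begin{equation}\label{eq:sep}
\norm{\varphi_w(u)-\varphi_{w'}(u)}\ge(1-\gamma)\zeta^j/2\qquad\text{for all $u$ and all distinct }w,w'\in[n]^j.
\end{equation}
So $\nu$ has exact dimension $d$. We need a quantitative form of this, which we derive by the submultiplicativity argument familiar from \cite{PS00} and \cite{SS16}.

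\begin{lemma}\label{lem:heavy}
There is $c>0$ such that $\nu\{y:\nu(\B_{4\epsilon}(y))>\epsilon^{d-\eta}\}=O(\epsilon^c)$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
For $w\in[n]^a$, let $X_w$ be the fraction of words $w'\in[n]^a$ with $\norm{\varphi_w(e_1)-\varphi_{w'}(e_1)}\le4\gamma^a$. Then $X_w\le\nu(\B_{6\gamma^a}(y))$ for all $y\in\varphi_w(\Lambda)$. By Fatou's lemma, we can fix $a$ so large that a uniform $w$ has $\E\ln(1/X_w)>(d-\eta/2)\,a\ln(1/\gamma)$. Differentiating at $s=0$, we can then fix $s>0$ with $\E X_w^s\le\gamma^{as(d-\eta/2)}$.

Let $I(\rho)=\rho^{-(n-1)}\int\nu(\B_\rho(x))^{1+s}dx$, where the integral is over the hyperplane, and let $\rho\le1$. The words $w$ for which $\varphi_w\nu$ gives mass to $\B_{\gamma^a\rho}(x)$ all have $\norm{\varphi_w(e_1)-x}\le2\gamma^a$. Their fraction is thus at most $X_w$, for each such $w$. H\"older's inequality gives
\[
\nu(\B_{\gamma^a\rho}(x))^{1+s}\le n^{-a}\sum_wX_w^s\,\nu\big(\B_\rho(\varphi_w^{-1}(x))\big)^{1+s}.
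\]
Integrating, $I(\gamma^a\rho)\le\E X_w^s\cdot I(\rho)$. Since $I$ is bounded on $[\gamma^a,1]$, we get $I(\rho)=O(\rho^{s(d-\eta/2)})$.

If $\norm{x-y}\le\rho$, then $\B_\rho(y)\subseteq\B_{2\rho}(x)$. Fubini's theorem therefore gives $\int\nu(\B_\rho(y))^sd\nu(y)=O(I(2\rho))$. Markov's inequality with $\rho=4\epsilon$ proves the claim, with $c=s\eta/2$.
\end{proof}

\subsection{A Random Preference Model}

Let $m$ be a large integer, and set
\[
\epsilon=\gamma^m,\qquad\tau=\lfloor\sqrt m\rfloor,\qquad\ell=2m^2,\qquad N=\epsilon^{-d+2\eta}.
\]
All limits below are as $m\to\infty$. Let $Z$ be a maximal subset of $\Delta(n)$ with pairwise distances greater than $\epsilon/4$. The \textit{patch} of $z\in Z$ is the open ball of radius $\epsilon/2$ about $z$. Every point of $\Delta(n)$ lies in $O(1)$ patches, and is within $\epsilon/4$ of some center.

Draw independent vectors $\xi_z=(\xi_{z,2},\dots,\xi_{z,n})$ uniformly from $[0,1]^{n-1}$, and define
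\[
f_i(v)=1-\alpha\sum_{z\in Z}\xi_{z,i}\,\big(\epsilon/2-\norm{v-z}\big)_+\quad(i\ge2),\qquad f_1(v)=\frac1{n-1}\min_D\sum_{i\in D}f_i(v).
\]
The minimum is over $(k-1)$-subsets $D$ of $\{2,\dots,n\}$. For a small constant $\alpha>0$ and large $m$, the model is $(\lambda,L)$-smooth, because $f_1=\frac{k-1}{n-1}-O(\epsilon)$.

Every menu has $p(1;K,v)\le1/n$. Equality holds for the menu $K^*(v)=\{1\}\cup D$, where $D$ attains the minimum. Hence $\OPT_T(e_1)=T/n=Tg(e_1)$, and regret against either benchmark is
\begin{equation}\label{eq:gap}
\sum_t\E\big[1/n-p(1;K_t,v_t)\big].
\end{equation}
Call $K$ \textit{good at $v$} if $p(1;K,v)\ge1/n-\epsilon^{1+\eta}$, and call $v$ \textit{tied} if two menus are good at $v$.

For a fixed $v$, the scores $f_2(v),\dots,f_n(v)$ are i.i.d.\ with density at most $4/(\alpha\epsilon)$. They depend only on the vectors $\xi_z$ of the patches containing $v$. A tie requires two of these scores to be within $O(\epsilon^{1+\eta})$. Therefore
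\begin{equation}\label{eq:fresh}
K^*(v)\setminus\{1\}\text{ is a uniform $(k-1)$-subset of }\{2,\dots,n\},\qquad\Pr[v\text{ is tied}]=O(\epsilon^\eta).
\end{equation}

Let $q(K)$ be the choice distribution under the unperturbed scores $(\frac{k-1}{n-1},1,\dots,1)$. It is within $O(\epsilon)$ of $p(K,v)$, and it gives each item probability at most $1-1/n$. If $K$ is distributed as in \eqref{eq:fresh}, a pick from $q(K)$ is uniform on $[n]$.

A \textit{walk} is a process $u_{t+1}=\varphi_{i_t}(u_t)$, started at some $u_0\in\Lambda$, in which $i_t\sim q(K_t)$ and the menus are chosen by any strategy. For a fixed strategy, its law does not depend on $\xi$. A sequence of points is \textit{simple} if its pairwise distances all exceed $\epsilon$.

\begin{lemma}\label{lem:walk}
There is $c_0\in(0,1)$ such that the following hold for large $m$, uniformly over walks.
\begin{enumerate}
\item[(a)] If $j\le\min\{c_0m,t'-t\}$ and $x$ is determined by the first $t$ steps, then given those steps, $\norm{u_{t'}-x}\le H\epsilon$ has probability at most $(1-1/n)^j$.
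\item[(b)] For $s\ge m$, the sequence $u_s,\dots,u_{s+\ell}$ is simple with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $c_0$ with $\zeta^{c_0}>\gamma$, and condition on the first $t'-j$ steps. By \eqref{eq:sep}, at most one word of length $j$ leads into $\B_{H\epsilon}(x)$. This proves (a).

For (b), take $s\le t<t'\le s+\ell$. If $t'-t\ge\tau$, then $\norm{u_{t'}-u_t}\le\epsilon$ has probability at most $(1-1/n)^\tau$ by (a). Otherwise $u_{t'}=\varphi_w(u_t)$ for a word with $1\le|w|<\tau$. If $y_w$ is the fixed point of $\varphi_w$, then $u_{t'}-u_t=(1-\gamma^{|w|})(y_w-u_t)$. So $\norm{u_{t'}-u_t}\le\epsilon$ puts $u_t$ within $H\epsilon$ of one of at most $n^\tau$ fixed points. By (a), this has probability at most $n^\tau(1-1/n)^{\lfloor c_0m\rfloor}$. A union bound over the $O(m^4)$ pairs completes the proof.
\end{proof}

\subsection{Good Menus Cannot Confine the Memory}

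Call a set \textit{small} if it is a union of at most $N$ patches. Let $F_s(u,\xi)$ be the maximum, over small sets $S$ and walks from $u$, of the probability that
\begin{equation}\label{eq:event}
u_s,\dots,u_{s+\ell}\text{ is simple},\qquad K_t\text{ is good at }u_t\text{ for }s\le t<s+\ell,\qquad u_{s+\ell}\in S.
\end{equation}
It suffices to maximize over the finitely many deterministic strategies.

\begin{lemma}\label{lem:one}
Uniformly in $u\in\Lambda$, we have $\E_\xi F_0(u,\xi)\le e^{-\Omega(m)}$.
\end{lemma}

\begin{proof}
The \textit{greedy walk} from $u$ uses the menus $K^*(u_t)$. Call $x$ \textit{heavy} if $\nu(\B_{3\epsilon}(x))>\epsilon^{d-\eta}$. Call a path $u_0,\dots,u_\ell$ \textit{regular} if it is simple and none of $u_m,\dots,u_\ell$ is heavy.

A strategy which shows only good menus agrees with the greedy walk until it meets a tied point. Hence $F_0(u,\xi)\le a(\xi)+b(\xi)$, where for the greedy walk in the environment $\xi$:
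\begin{itemize}
\item $a(\xi)$ is the probability that for some $t\le\ell$ the path $u_0,\dots,u_t$ is simple, and either $u_t$ is tied, or $t\ge m$ and $u_t$ is heavy;
\item $b(\xi)$ is the maximum over small $S$ of the probability that the path is regular and ends in $S$.
\end{itemize}

To average over $\xi$, reveal $\xi_z$ only when the patch of $z$ is first visited. Call a point \textit{fresh} if it is more than $\epsilon$ from all points visited before. None of its patches has been revealed. By \eqref{eq:fresh}, it is then tied with conditional probability $O(\epsilon^\eta)$, and the pick made there is conditionally uniform.

Let $E$ and $E'$ be sets determined when $u_t$ is reached, where $E'$ is Borel and contains $\B_\epsilon(x)$ for all $x\in E$. Then
\begin{equation}\label{eq:anneal}
\Pr\big[u_t,\dots,u_{t+m-1}\text{ are fresh},\ u_{t+m}\in E\mid\text{past}\big]\le\frac{|\{w\in[n]^m:\varphi_w(u_t)\in E\}|}{n^m}\le\nu(E').
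\end{equation}
The last step holds because $\varphi_w(\Lambda)\subseteq\B_\epsilon(\varphi_w(u_t))$. Take $E$ to be the set of heavy points and $E'$ the set in Lemma \ref{lem:heavy}. A union bound over $t$ gives $\E a(\xi)=O(\ell\epsilon^\eta+\ell\epsilon^c)$.

To bound $b$, let $(u_t)$ and $(u'_t)$ be greedy walks from $u$ which are independent given $\xi$. A small set splits into at most $N$ disjoint pieces of diameter at most $\epsilon$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E\,b(\xi)^2\le N\Pr\big[(u'_t)\text{ is regular and }\norm{u'_\ell-u_\ell}\le\epsilon\big].
\end{equation}
Reveal the first walk completely, and then run the second, with freshness now referring to the points of both. Call a time $t\in[0,\ell]$ a \textit{contact} if $u'_t\in\B_\epsilon(u_s)$ for some $s\le\ell$. On the event in \eqref{eq:cs}, time $\ell$ is a contact. There are two cases.

\textit{Case 1: some $m$ consecutive times are not contacts.} Let $t\geq m$ be the first contact after them. Since the second walk is regular, the points $u'_{t-m},\dots,u'_{t-1}$ are fresh, and $u'_t$ is a non-heavy point of some $\B_\epsilon(u_s)$. If this ball contains any non-heavy point $y$, then $\nu(\B_{2\epsilon}(u_s))\le\nu(\B_{3\epsilon}(y))\le\epsilon^{d-\eta}$. By \eqref{eq:anneal} and a union bound over $s$ and $t$, this case has probability at most $(\ell+1)^2\epsilon^{d-\eta}$.

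\textit{Case 2: every $m$ consecutive times include a contact.} Then each interval $(2jm+m,\,2jm+2m]$, for $0\le j<m$, contains a contact. Condition on $\xi$, on the first walk, and on the second walk up to time $2jm$. By Lemma \ref{lem:walk}(a), the $j$th interval contains a contact with probability at most $m(\ell+1)(1-1/n)^{\lfloor c_0m\rfloor}$, which is at most $\gamma^d$ for large $m$. This case therefore has probability at most $\gamma^{dm}=\epsilon^d$.

Thus $\E\,b(\xi)^2=O(\ell^2\epsilon^\eta)$, and the lemma follows.
\end{proof}

The recommender can search for a favorable starting point, so we need a statement that covers all of them. Let $R=2m+\tau+\ell$.

\begin{lemma}\label{lem:all}
With probability $1-o(1)$ over $\xi$, every walk from $e_1$ and every small set $S$ satisfy
\[
\Pr\big[K_t\text{ is good at }u_t\text{ for }R-\ell\le t<R,\text{ and }u_R\in S\big]\le1/3.
\]
\end{lemma}

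\begin{proof}
Fix $u\in\Lambda$, and let $F(\xi)=F_\tau(u,\xi)$. Conditioning on the first $\tau$ steps gives $F(\xi)\le\max_{w\in[n]^\tau}F_0(\varphi_w(u),\xi)$. By Lemma \ref{lem:one}, $\E F\le n^\tau e^{-\Omega(m)}=o(1)$.

We use Theorem 6.7 of \cite{BLM13}: if a function $F$ of independent variables $\xi_z$ always satisfies $\sum_z(F-\inf_{\xi_z}F)^2\le\sigma^2$, then $\Pr[F>\E F+x]\le e^{-x^2/(2\sigma^2)}$ for $x>0$.

Given $\xi$, fix a strategy and a set which attain $F(\xi)$. Let $a_z$ be the probability that this walk is in the patch of $z$ at some time in $[\tau,\tau+\ell)$. Changing $\xi_z$ leaves the law of this walk unchanged, and affects the event \eqref{eq:event} only on paths that make such a visit. So $F-\inf_{\xi_z}F\le a_z$. Lemma \ref{lem:walk}(a) gives $a_z\le\ell(1-1/n)^\tau$. Each point lies in $O(1)$ patches, so $\sum_za_z=O(\ell)$. We may therefore take $\sigma^2=O(\ell^2(1-1/n)^\tau)$, which yields
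\[
\Pr\big[F_\tau(u,\xi)>1/4\big]\le\exp\big(-e^{\Omega(\sqrt m)}\big).
\]
By a union bound, with probability $1-o(1)$ we have $F_\tau(\varphi_w(e_1),\xi)\le1/4$ for all $n^{2m}$ words $w$ of length $2m$. Now condition a walk from $e_1$ on its first $2m$ steps. The event in the lemma, together with simplicity of $u_{R-\ell},\dots,u_R$, has probability at most $1/4$. By Lemma \ref{lem:walk}(b), simplicity fails with probability $o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $m$ be the least integer with $T\le\epsilon^{-(d+2-4\eta)}$, and let $Q=\epsilon^{-2+\eta}$. Run any algorithm on the random model with reward $e_1$, and cut time into segments of $R+1$ rounds.

Fix a segment, and index its rounds by $0,\dots,R$. Let $u_0=e_1,u_1,\dots,u_R$ be the surrogate memory started with it. Let $S$ be the union of the patches that contained the true memory in at least $Q$ rounds before the segment. There are $O(T/Q)=O(\epsilon^\eta N)$ such patches, so $S$ is small.

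\paragraph{Ending in a familiar patch.}
Given $\xi$ and the earlier history, $S$ is fixed, and the joint law of the menus and surrogates in the segment is within $O(R\epsilon)$ of that of a walk. By Lemma \ref{lem:all},
\begin{equation}\label{eq:in}
\Pr\big[K_t\text{ is good at }u_t\text{ for }R-\ell\le t<R,\text{ and }u_R\in S\big]\le1/3+o(1).
\end{equation}

\paragraph{Ending in an unfamiliar patch.}
Consider the transcript of all menus and picks, from the first round of the interaction through the menu $K_R$. For $I\subseteq Z$, let $\mathcal E_I$ be the event that:
\begin{itemize}
\item the patches containing $u_R$ are exactly those with centers in $I$; and
\item the true memory lay in their union in at most $2Q|I|$ rounds before the last round of the segment.
\end{itemize}
These events are disjoint and determined by the transcript. They cover $\{u_R\notin S\}$, since $R\le Q$. Only $\epsilon^{-O(1)}$ of them are nonempty, since $|I|=O(1)$.

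Fix $I$, and obtain $\xi'$ from $\xi$ by resampling $(\xi_z)_{z\in I}$. Let $\mathbb P$ and $\mathbb P'$ be the joint laws of $\xi$, $\xi'$ and the transcript when the agent's model is built from $\xi$ and from $\xi'$, respectively. Let $\mathcal G$ be the event that $K_R$ is good at $u_R$ for the model built from $\xi$.

The transcript has the same marginal law under $\mathbb P$ and $\mathbb P'$. Under $\mathbb P'$ it is independent of $(\xi_z)_{z\in I}$. By \eqref{eq:fresh} and $\binom{n-1}{k-1}\ge2$,
\[
\mathbb P'(\mathcal E_I\cap\mathcal G)\le\big(\tfrac12+O(\epsilon^\eta)\big)\,\mathbb P(\mathcal E_I).
\]
The log-likelihood ratio $\ln(d\mathbb P/d\mathbb P')$ has one term for each pick made while the true memory is in a patch of $I$. Under $\mathbb P$, each term has size $O(\epsilon)$ and conditional mean $O(\epsilon^2)$, since choice probabilities on a menu are bounded below. On $\mathcal E_I$ there are $O(Q)$ terms, and $Q\epsilon^2=\epsilon^\eta$. By the maximal form of Azuma's inequality, the probability that $\mathcal E_I$ holds and the sum exceeds $1/10$ is at most $\exp(-\Omega(\epsilon^{-\eta}))$. Thus
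\[
\mathbb P(\mathcal E_I\cap\mathcal G)\le e^{1/10}\,\mathbb P'(\mathcal E_I\cap\mathcal G)+\exp(-\Omega(\epsilon^{-\eta})).
\]
Summing over $I$,
\begin{equation}\label{eq:out}
\Pr\big[K_R\text{ is good at }u_R,\text{ and }u_R\notin S\big]\le e^{1/10}/2+o(1).
\end{equation}

\paragraph{Regret bound.}
We have $1/3+e^{1/10}/2<0.89$. By \eqref{eq:in} and \eqref{eq:out}, with probability at least $1/10$ some $K_t$ with $R-\ell\le t\le R$ is not good at $u_t$. At such times the surrogate is within $\gamma^{2m}=\epsilon^2$ of the true memory. The gap in \eqref{eq:gap} for that round is therefore at least $\epsilon^{1+\eta}-O(\epsilon^2)\ge\epsilon^{1+\eta}/2$. All gaps are nonnegative, so the regret averaged over $\xi$ is at least
\[
\Big\lfloor\frac T{R+1}\Big\rfloor\frac{\epsilon^{1+\eta}}{20}=\Omega\Big(T^{1-\frac{1+\eta}{d+2-4\eta}}\big/\ln^2T\Big).
\]
Some model is at least as bad as this average. Since $\eta$ can be arbitrarily small, the theorem follows. \qed

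\section{Proof of Theorem \ref{thm:long}}\label{app:long}

It remains to prove part 3.

\paragraph{The models.}
Fix $b\in(1,\beta)$ and a small constant $a\in(0,1/k)$ with $(1+a)b\le\beta$. Let
\[
\sigma(x)=\frac1k+\max\Big\{-a,\ \min\Big\{a,\ b\Big(x-\frac1k\Big)\Big\}\Big\}.
\]
For a $(k-1)$-subset $D$ of $\{2,\dots,n\}$, give score $1$ to the items of $D$ and score $1+a$ to the other items $i\ge2$. Give item $1$ the score $(k-1)\sigma(x)/(1-\sigma(x))$, where $x=v(1)$ is its weight in memory. All scores are $1+O(a)$. For small $a$, a common rescaling puts them in $[\lambda,1]$, and they are Lipschitz.

From a menu containing item $1$, that item is picked with probability $\sigma/(\sigma+\rho(1-\sigma))$. Here $\rho=1$ for the menu $\{1\}\cup D$, and $1+\frac a{k-1}\le\rho\le1+a$ for the others. The derivative in $\sigma$ is at most $1+a$, and the other items share the remaining probability in fixed ratios. So the feedback strength is at most $(1+a)b\le\beta$.

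\paragraph{Reduction to the first pick.}
The weight $x_t=v_t(1)$ satisfies $x_{t+1}=(1-\alpha_t)x_t+\alpha_t\mathbf 1(i_t=1)$, where
\[
\alpha_t=\frac{1-\gamma}{1-\gamma^t}\le\frac2{\min\{t,H\}}.
\]
By backward induction, the optimal reward from round $t$ onward is a nondecreasing function $Y_t(x_t)$, and it is attained by always showing $\{1\}\cup D$. In particular, $Y_t$ does not depend on $D$. Note that $x_2=\mathbf 1(i_1=1)$.

There are at least two choices of $D$. For one of them, the algorithm's first menu differs from $\{1\}\cup D$ with probability at least $1/2$. Any such menu lowers the probability of $i_1=1$ by a positive constant. The regret is therefore $\Omega(Y_2(1)-Y_2(0))$.

\paragraph{Lock-in.}
Run the optimal policy from $x_2^+=1$ and from $x_2^-=0$, using common independent uniform variables $U_t$ on $[0,1]$. In each run, item $1$ is picked when $U_t\le\sigma(x_t^\pm)$. Then $x_t^+\ge x_t^-$ always, and
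\[
Y_2(1)-Y_2(0)=\sum_{t=2}^T\E\big[\sigma(x_t^+)-\sigma(x_t^-)\big].
\]
Let $t_0$ be a constant, to be chosen below. With probability $(2a)^{t_0-1}$, we have $|U_t-1/k|<a$ for $2\le t\le t_0$. On this event the upper run picks item $1$ in each of the first $t_0$ rounds, and the lower run never does. Condition on it.

Let $y_t^\pm$ be the weights obtained from these first $t_0$ picks by continuing with the indicators $\mathbf 1(U_t\le1/k\pm a)$. We have $\sigma(x)=1/k+a$ for $x\ge1/k+a/b$, and $\sigma(x)=1/k-a$ for $x\le1/k-a/b$. So $x_t^\pm=y_t^\pm$ for as long as
\[
y_t^+\ge1/k+a/b\qquad\text{and}\qquad y_t^-\le1/k-a/b.
\]
Now $y^+_{t+1}$ is a weighted average of independent variables in $[0,1]$, with weights at most $\alpha_t$ and mean at least $1/k+a$. Likewise, $y^-_{t+1}$ has mean at most $1/k-a$. Let $\delta=a(1-1/b)$. By Hoeffding's inequality, the probability that either condition fails by round $T$ is at most
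\[
2\sum_{t_0<t\le T}e^{-\delta^2\min\{t,H\}}\le2\sum_{t>t_0}e^{-\delta^2t}+2Te^{-\delta^2H}.
\]
This is at most $1/2$ when $t_0$ and $C$ are large constants and $H\ge C\ln T$. If neither condition fails, then $\sigma(x_t^+)-\sigma(x_t^-)=2a$ in every round. Hence
\[
Y_2(1)-Y_2(0)\ge(2a)^{t_0}(T-1)/2=\Omega(T).
\]
\qed

\end{document}
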